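\documentclass[conference, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bfb}{{\boldsymbol b}}
\newcommand{\bfc}{{\boldsymbol c}}
\newcommand{\bfe}{{\boldsymbol e}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\bfw}{{\boldsymbol w}}
\newcommand{\bfz}{{\boldsymbol z}}
\newcommand{\zero}{{\boldsymbol 0}}
\newcommand{\bal}{\operatorname{bal}}
\newcommand{\co}{[x^ty^s]\,}

\title{Sequence Reconstruction for Sticky Insertion/Deletion Channels with Codes and Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $(t,s)$-sticky-insdel channel changes the run lengths of a word by at most $t$ sticky-insertions and $s$ sticky-deletions. Pham, Chee, Cai, and Vu found the number of distinct outputs needed to identify an arbitrary word with $r$ runs. We determine this number exactly when the word belongs to a code with minimum asymmetric distance $d$, for all $t,s,r,d$, both for a prescribed length $n$ and for unrestricted length. For $r\ge 2d$ the answer is a single formula, and one explicit pair of words is extremal for all $t$ and $s$. For $r<2d$ it is the largest of at most $rn$ explicit values, or of $r$ values if the length is unrestricted. We then consider uncoded words of unrestricted length and find the exact number of outputs that guarantees a list of at most $L$ candidates, for all $t,s$ and all $L\le r$. For longer lists we determine this number up to a factor depending only on $t$ and $s$.
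\end{abstract}

\section{Introduction}
A sticky error lengthens or shortens a run of equal symbols without creating or destroying a run. Such errors arise in racetrack memories \cite{CKVVY18} and in nanopore sequencing \cite{MDSG16}. In both settings a stored word can be read several times.

The sequence reconstruction problem of Levenshtein \cite{Lev01} asks how many distinct noisy copies of a codeword are needed to identify it. The answer is one more than the largest intersection of two error balls centered at codewords, and a central question is how it decreases with the minimum distance of the code. For ordinary insertions this was studied by Sala et al.\ \cite{SGSD17}. For ordinary deletions, Gabrys and Yaakobi \cite{GY18} treated single-deletion-correcting codes, and Pham, Goyal, and Kiah \cite{PGK22} gave an asymptotic solution for every distance. Yaakobi and Bruck \cite{YB19} studied intersections of more than two balls, which govern decoders that may return a list. See also \cite{JLL24} for lists under substitution errors.

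Channels with sticky-insertions alone are covered by the work of Yehezkeally and Schwartz on uniform tandem duplications, both for codes \cite{YS20} and for lists \cite{YS21}. There the common outputs of several words are the descendants of one word, and the intersection size of two balls is determined by the distance between their centers. These properties are lost when sticky-deletions also occur. For the channel with at most $t$ sticky-insertions and $s$ sticky-deletions, Pham, Chee, Cai, and Vu \cite{PCCV25} computed the maximum ball size $A_{t,s}(r)$ over words with $r$ runs. Their main theorem states that exactly
\begin{equation}\label{eq:old}
A_{t,s}(r)-A_{t,s}(r-1)+1
\end{equation}
distinct outputs are needed in the worst case. This result concerns unique reconstruction without coding. It also leaves the length free, and all runs of its extremal words are longer than $s$. We are not aware of an exact result for codes or lists when $t,s\ge1$.

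In this work we extend \eqref{eq:old} to every minimum distance $d$ and every length $n$. Theorem~\ref{thm:fixed} treats words of length $n$ with $r$ runs, and Theorem~\ref{thm:free} treats words with $r$ runs and unrestricted length. Each gives one formula when $r\ge2d$ and a maximum over a short explicit family in general. The length matters even without coding. For $t=s=2$, formula \eqref{eq:old} shows that about $n^3$ outputs suffice for all words of length $n$, whereas the true number is $n^3/8+O(n^2)$. Finally, in the uncoded setting of \cite{PCCV25}, Theorem~\ref{thm:list} extends \eqref{eq:old} exactly to every list size $L\le r$, and Theorem~\ref{thm:order} gives the order of magnitude for every $L$ when $t$ and $s$ are fixed. Formula \eqref{eq:old} is the case $d=1$ of Theorem~\ref{thm:free} and the case $L=1$ of Theorem~\ref{thm:list}.

\section{Preliminaries}
Let $\ZZ_+$ be the set of positive integers, let $[r]=\{1,\ldots,r\}$, and let $\bfe_i$ be the $i$-th unit vector. Concatenation is denoted by $\circ$. We set $\binom ab=0$ whenever $a<b$. For $k\ge0$, let $\bal_p(k)$ be the nonincreasing vector of $p$ integers with sum $k$ whose entries differ by at most one. Each of its entries is nondecreasing in $k$. Throughout, $t,s\ge0$ are integers.

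For an integer vector $\bfz$, put $|\bfz|_+=\sum_i\max\{z_i,0\}$ and $|\bfz|_-=\sum_i\max\{-z_i,0\}$, and let
\[
\cK_{t,s}=\{\bfz:\ |\bfz|_+\le t,\ |\bfz|_-\le s\}.
\]
The dimension will be clear from the context. A word with $r$ runs over an alphabet of size $q\ge2$ is specified by its run symbols and its vector $\bfu\in\ZZ_+^r$ of run lengths. Sticky errors preserve the run symbols, so words with different run symbols have no common output, and we regard them as infinitely far apart. As in \cite{PCCV25}, we therefore fix the run symbols and identify a word with $\bfu$. Its \emph{sticky-insdel ball} is
\[
\cA_{t,s}(\bfu)=(\bfu+\cK_{t,s})\cap\ZZ_+^r .
\]
We write $I(\bfu,\bfv)=|\cA_{t,s}(\bfu)\cap\cA_{t,s}(\bfv)|$.

The relevant metric is the \emph{asymmetric distance}
\[
D(\bfu,\bfv)=\max\{|\bfu-\bfv|_+,\,|\bfu-\bfv|_-\}.
\]
Indeed, two balls with radii $(t',s')$ meet if and only if $D(\bfu,\bfv)\le t'+s'$. Necessity follows from the subadditivity of $|\cdot|_\pm$. For sufficiency, split each of the positive and negative parts of $\bfu-\bfv$ into two parts of weights at most $t'$ and $s'$; this gives a common output lying coordinatewise between $\bfu$ and $\bfv$. Thus a code has minimum distance at least $d$ exactly when it corrects $t'$ sticky-insertions and $s'$ sticky-deletions with $t'+s'=d-1$.

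We study the following quantities, in which all centers lie in $\ZZ_+^r$ and $d,L\ge1$:
\begin{align*}
N_{t,s}(n,r,d)&=\max\Big\{I(\bfu,\bfv):\ D(\bfu,\bfv)\ge d,\ \sum_iu_i=\sum_iv_i=n\Big\},\\
N_{t,s}(r,d)&=\max\{I(\bfu,\bfv):\ D(\bfu,\bfv)\ge d\},\\
N^{(L)}_{t,s}(r)&=\max_{|U|=L+1}\Big|\bigcap_{\bfu\in U}\cA_{t,s}(\bfu)\Big|.
\end{align*}
In each case, $N+1$ distinct outputs are necessary and sufficient in the worst case. The first two quantities concern unique reconstruction for codes with minimum distance at least $d$, and the third concerns lists of size at most $L$. The first maximum is over a nonempty set exactly when $r\ge2$ and $n\ge r+d$. Otherwise a single output suffices.

We use the power series
\[
X=\frac1{1-x},\qquad Y=\frac1{1-y},\qquad \xi=X-1,\qquad \eta=Y-1,\qquad G=1+\xi+\eta=(1-xy)XY.
\]
We also put $Y_b=1+y+\cdots+y^{b-1}$ and $Y_\infty=Y$. The notation $F\succeq0$ means that all coefficients of $F$ are nonnegative. Since $G^r$ enumerates $\ZZ^r$ with the weight $x^{|\bfz|_+}y^{|\bfz|_-}$, the size of $\cK_{t,s}$ in $\ZZ^r$ is
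\[
A_{t,s}(r)=\co XYG^r,
\]
as found in \cite{PCCV25}.

When the length is unrestricted, it is convenient to add a coordinate. This is the known isometry between the asymmetric metric and a root lattice; see Kova\v{c}evi\'c and Tan \cite{KT18}. Put $m=r+1$ and $\cH=\{\bfu\in\ZZ^m:\sum_iu_i=0\}$. For a nonempty finite set $U\subset\cH$, let
\[
C(U)=\Big|\Big\{\bfw\in\ZZ^m:\ \sum_iw_i=t-s,\ \ \bfw-\bfu\in\cK_{t,s}\text{ for all }\bfu\in U\Big\}\Big|.
\]

\begin{lemma}\label{lm:lift}
The numbers $N_{t,s}(r,d)$ and $N^{(L)}_{t,s}(r)$ do not change if $\ZZ_+^r$ is replaced by $\ZZ^r$ for both centers and outputs. Moreover, $C(\{\zero\})=A_{t,s}(r)$ and
\[
N_{t,s}(r,d)=\max_{\bfz\in\cH,\ |\bfz|_+\ge d}C(\{\zero,\bfz\}),\qquad
N^{(L)}_{t,s}(r)=\max_{U\subset\cH,\ |U|=L+1}C(U).
\]
\end{lemma}
\begin{IEEEproof}
Dropping positivity can only enlarge an intersection, and positivity holds automatically after a large constant is added to all entries of all centers. This proves the first statement.

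Now append the entry $-\sum_iu_i$ to each center $\bfu\in\ZZ^r$ and the entry $t-s-\sum_iw_i$ to each output $\bfw\in\ZZ^r$. The entry appended to $\bfz=\bfw-\bfu$ is $(t-|\bfz|_+)-(s-|\bfz|_-)$. Hence $\bfz\in\cK_{t,s}$ if and only if its extension lies in $\cK_{t,s}$. Finally, the positive and negative parts of the difference of two extended centers both have weight $D(\bfu,\bfv)$.
\end{IEEEproof}

\section{Size of the intersection of sticky-insdel balls}
In this section we first compute the intersection size of two given balls. We then prove two lemmas that compare intersections with different centers.

For $a\ge0$ and $b\in\ZZ_+\cup\{\infty\}$, define the following polynomial in a new variable $\zeta$:
\[
g_{a,b}=(Y_b-1)+(1+\zeta+\cdots+\zeta^a)+\xi\zeta^a .
\]
In particular, $g_{0,b}=Y_b+\xi$ and $g_{1,b}=Y_b+X\zeta$. Given $d$, we define a symmetric bilinear form on polynomials $P=\sum_jP_j\zeta^j$ and $Q=\sum_kQ_k\zeta^k$ of degree at most $d$ by
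\[
\langle P,Q\rangle=\sum_{j,k=0}^dP_jQ_k\,x^{\max(j,k)}\,y^{d-\min(j,k)} .
\]

\begin{theorem}\label{thm:count}
Let $\bfu,\bfv\in\ZZ_+^r$ have equal sums and $D(\bfu,\bfv)=d$. Put $a_i=|u_i-v_i|$, $b_i=\min(u_i,v_i)$, and
\[
P=\prod_{u_i>v_i}g_{a_i,b_i},\qquad Q=\prod_{u_i<v_i}g_{a_i,b_i},\qquad R=\prod_{u_i=v_i}g_{0,b_i}.
\]
Then
\begin{equation}\label{eq:count}
I(\bfu,\bfv)=\co XYR\,\langle P,Q\rangle .
\end{equation}
If instead $\bfu,\bfv\in\cH$, and $P,Q,R$ are formed with $g_{a_i,\infty}$ in place of $g_{a_i,b_i}$, then
\begin{equation}\label{eq:countH}
C(\{\bfu,\bfv\})=\co \frac{R\,\langle P,Q\rangle}{1-xy}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
For a vector $\bfw$, let $b_i+p_i$ be the point of the interval $[b_i,b_i+a_i]$ nearest to $w_i$. Let $E_+$ and $E_-$ be the total amounts by which the entries of $\bfw$ lie above and below their intervals. Put $j=\sum_{u_i>v_i}p_i$ and $k=\sum_{u_i<v_i}p_i$. The three summands of $g_{a_i,b_i}$ enumerate the admissible values of $w_i$ below, inside, and above the interval. Hence $RP_jQ_k$ enumerates the vectors with given $j$ and $k$ by the weight $x^{E_+}y^{E_-}$. We have
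\begin{align*}
|\bfw-\bfv|_+&=E_++j,& |\bfw-\bfv|_-&=E_-+d-k,\\
|\bfw-\bfu|_+&=E_++k,& |\bfw-\bfu|_-&=E_-+d-j.
\end{align*}
Thus $\bfw$ lies in both balls if and only if the two numbers
\[
t-E_+-\max(j,k)\qquad\text{and}\qquad s-E_--d+\min(j,k)
\]
are nonnegative. Summing over their possible values gives the factor $XY$ in \eqref{eq:count}. For centers in $\cH$ we have $\sum_iw_i=E_+-E_-+j+k-d$. This equals $t-s$ exactly when the two numbers are equal, which gives the factor $1/(1-xy)$ in \eqref{eq:countH}.
\end{IEEEproof}

The first comparison changes two coordinates at a time. It is a discrete form of the classical Steiner symmetrization argument. For two centers and no positivity constraint, it is the argument behind the theorem of Marshall and Olkin on convolutions of Schur-concave functions \cite{MO74}. A related balancing step for duplication channels appears in \cite[Lemma 13]{YS21}.

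Fix indices $i\ne j$. An \emph{$(i,j)$-line} is a set of the form $\bfw+\ZZ(\bfe_i-\bfe_j)$. The function $\delta(\bfw)=w_i-w_j$ maps each such line bijectively onto the even or the odd integers. For nonempty finite sets $U,V$, put
\[
\Delta(U,V)=\max_{\bfu\in U,\ \bfv\in V}|\delta(\bfu)-\delta(\bfv)| .
\]

\begin{lemma}\label{lm:line}
For $k$ in a finite index set, let $U_k$ and $U_k'$ be nonempty finite subsets of one $(i,j)$-line $\Lambda_k$, and let $0\le t_k\le\infty$ and $0\le s_k<\infty$. Suppose that $\Delta(U_k',U_l')\le\Delta(U_k,U_l)$ for all $k,l$, including $k=l$. Then, on each $(i,j)$-line $\Lambda$, the number of vectors $\bfw$ satisfying
\[
\bfw-\bfu\in\cK_{t_k,s_k}\quad\text{for all $k$ and all }\bfu\in U_k
\]
does not decrease when every $U_k$ is replaced by $U_k'$.
\end{lemma}
\begin{IEEEproof}
Let $\bfz=\bfw-\bfu$ with $\bfw\in\Lambda$ and $\bfu\in\Lambda_k$. The sum $\sigma=z_i+z_j$ and the other entries of $\bfz$ depend only on $\Lambda$ and $\Lambda_k$. Also,
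\[
|z_i|+|z_j|=\max\{|\sigma|,|\delta(\bfz)|\},\qquad 2|\bfz|_\pm=\|\bfz\|_1\pm\sum_az_a .
\]
There are therefore two possibilities. If no such $\bfz$ lies in $\cK_{t_k,s_k}$, both counts are zero. Otherwise, $\bfz\in\cK_{t_k,s_k}$ is equivalent to $|\delta(\bfw)-\delta(\bfu)|\le\rho_k$ for an integer $\rho_k\equiv\sigma\pmod2$ that does not depend on $\bfw\in\Lambda$ or $\bfu\in\Lambda_k$.

If the second possibility holds for every $k$, the admissible values of $\delta(\bfw)$ run in steps of two from $\max_l(\max\delta(U_l)-\rho_l)$ to $\min_k(\min\delta(U_k)+\rho_k)$. Their number is
\[
\max\Big\{0,\ 1+\tfrac12\min_{k,l}\big(\rho_k+\rho_l-\Delta(U_k,U_l)\big)\Big\},
\]
and the lemma follows.
\end{IEEEproof}

The second comparison will decide between the pairs that remain after Lemma~\ref{lm:line} has been applied. For $b,d\in\ZZ_+$ and $0\le\lambda\le d$, put
\[
F_\lambda=(Y_{b+1}+X\zeta)^\lambda\,(Y_b+X\zeta)^{d-\lambda}.
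\]
The proof uses the standard fact from total positivity \cite{Kar68} that multiplication by a nonnegative linear factor preserves nonnegative $2\times2$ minors. We verify it in the form that we need.

\begin{lemma}\label{lm:exchange}
If $0\le\lambda<\mu\le d-1$, then $XY\big(\langle F_{\lambda+1},F_\mu\rangle-\langle F_\lambda,F_{\mu+1}\rangle\big)\succeq0$.
\end{lemma}
\begin{IEEEproof}
Put $f=Y_b+X\zeta$, $\tilde f=f+y^b$, $P=\tilde f^{\lambda}f^{d-1-\lambda}$, and $Q=\tilde f^{\mu}f^{d-1-\mu}$. By bilinearity,
\[
\langle F_{\lambda+1},F_\mu\rangle-\langle F_\lambda,F_{\mu+1}\rangle
=\langle\tilde fP,fQ\rangle-\langle fP,\tilde fQ\rangle
=y^bX\big(\langle P,\zeta Q\rangle-\langle\zeta P,Q\rangle\big).
\]
The expression $\langle\zeta^j,\zeta^{k+1}\rangle-\langle\zeta^{j+1},\zeta^k\rangle$ is antisymmetric in $j,k$, and equals $(1-xy)x^jy^{d-1-k}$ for $j>k$. The series in the lemma is therefore
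\[
y^bXG\sum_{0\le k<j\le d-1}x^jy^{d-1-k}M_{j,k},\qquad\text{where } M_{j,k}=P_jQ_k-P_kQ_j .
\]
It suffices to show that $M_{j,k}\succeq0$ for $j\ge k$. Coefficients with indices out of range are taken to be zero.

Let $c=\mu-\lambda$. For the pair $(f^c,\tilde f^c)$, the corresponding minors with $j\ge k$ vanish unless $0\le k\le j\le c$. In that range they equal
\[
\binom cj\binom ckX^{j+k}(Y_bY_{b+1})^{c-j}\big(Y_{b+1}^{\,j-k}-Y_b^{\,j-k}\big)\succeq0 .
\]
Multiplying both polynomials of a pair by $\phi+\psi\zeta$ changes the minor $M_{j,k}$ into
\[
\phi^2M_{j,k}+\phi\psi(M_{j-1,k}+M_{j,k-1})+\psi^2M_{j-1,k-1}.
\]
If $\phi,\psi\succeq0$, this preserves nonnegativity for $j>k$, and the minors with $j=k$ always vanish. The pair $(P,Q)$ is obtained from $(f^c,\tilde f^c)$ by multiplying by $\tilde f^\lambda f^{d-1-\mu}$, which is a product of such factors.
\end{IEEEproof}

\section{Minimum number of distinct outputs for codes}
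We now state the main result.

\begin{theorem}\label{thm:fixed}
Let $t,s\ge0$, $d\ge1$, $r\ge2$, and $n\ge r+d$.
\begin{enumerate}
\item Suppose that $r\ge2d$. Write $n-d=br+h$ with $0\le h<r$, and put
\[
h_0=\min(h,r-2d),\qquad \lambda=\lceil(h-h_0)/2\rceil,\qquad \mu=\lfloor(h-h_0)/2\rfloor .
\]
Then
\begin{equation}\label{eq:main}
N_{t,s}(n,r,d)=\co XY\,(Y_{b+1}+\xi)^{h_0}(Y_b+\xi)^{r-2d-h_0}\,\langle F_\lambda,F_\mu\rangle .
\end{equation}
The maximum is attained by the pair \eqref{eq:pair} below, which does not depend on $t$ or $s$.
\item For every $r$, the number $N_{t,s}(n,r,d)$ is the largest value of \eqref{eq:count} over the pairs
\begin{equation}\label{eq:blocks}
\bfu=\bal_p(k+d)\circ\bal_{r-p}(n-k-d),\qquad \bfv=\bal_p(k)\circ\bal_{r-p}(n-k)
\end{equation}
with $1\le p\le r-1$ and $p\le k\le n-d-(r-p)$.
\end{enumerate}
\end{theorem}

The lower bound is proved in Subsection~\ref{ssc:lower} and the upper bound in Subsection~\ref{ssc:upper}. We then remove the restriction on $r$ in Subsection~\ref{ssc:n} and the restriction on $n$ in Subsection~\ref{ssc:free}.

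\subsection{Lower bound}\label{ssc:lower}
In \eqref{eq:blocks}, both vectors have positive entries and sum $n$. We have $\bfu\ge\bfv$ on the first block and $\bfu\le\bfv$ on the second, so their distance is $d$. This gives the lower bound in Part 2.

For Part 1, let $\bfb=\bal_r(n-d)$, whose first $h$ entries are $b+1$ and whose other entries are $b\ge1$. Take
\begin{equation}\label{eq:pair}
\bfu=\bfb+(\underbrace{0,\ldots,0}_{r-2d},1,0,1,0,\ldots,1,0),\qquad
\bfv=\bfb+(\underbrace{0,\ldots,0}_{r-2d},0,1,0,1,\ldots,0,1).
\end{equation}
These vectors have sum $n$ and distance $d$. Among the first $h$ positions, $h_0$ have $u_i=v_i$, $\lambda$ have $u_i>v_i$, and $\mu$ have $u_i<v_i$. By Theorem~\ref{thm:count}, $I(\bfu,\bfv)$ equals the right side of \eqref{eq:main}.

\subsection{Upper bound}\label{ssc:upper}
For a pair $\bfu,\bfv\in\ZZ_+^r$ and indices $i\ne j$, write $\alpha=u_i-u_j$ and $\beta=v_i-v_j$. A \emph{move} slides $\bfu$ and $\bfv$ along their $(i,j)$-lines so that none of $|\alpha|$, $|\beta|$, $|\alpha-\beta|$ increases. It preserves the sums and keeps all entries positive.

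A move does not decrease $I(\bfu,\bfv)$. To see this, apply Lemma~\ref{lm:line} to the sets $\{\bfu\}$ and $\{\bfv\}$ with radii $(t,s)$, together with the fixed set $\{(1,\ldots,1)\}$ with radii $(\infty,0)$, and sum over all lines. The third constraint says precisely that the output lies in $\ZZ_+^r$.

\begin{lemma}\label{lm:structure}
The maximum $N_{t,s}(n,r,d)$ is attained by a pair with $D(\bfu,\bfv)=d$ that has the following properties for all $i\ne j$.
\begin{enumerate}
\item[(a)] If $(u_i-v_i)(u_j-v_j)\ge0$, then $|\alpha|$, $|\beta|$, and $|\alpha-\beta|$ are at most one.
\item[(b)] If $\alpha,\beta\ge1$, then $\alpha=\beta=1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Suppose that a maximizing pair has distance greater than $d$. Choose $i,j$ with $u_i>v_i$ and $u_j<v_j$. Then $\alpha-\beta\ge2$, so $\alpha\ge1$ or $\beta\le-1$. In the first case replace $\bfu$ by $\bfu-\bfe_i+\bfe_j$. Otherwise replace $\bfv$ by $\bfv+\bfe_i-\bfe_j$. This is a move, and it lowers the distance by exactly one. Hence some maximizing pair has distance $d$.

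Among the maximizing pairs at distance $d$, choose one that minimizes
\[
\Omega=\|\bfu\|_2^2+\|\bfv\|_2^2+\|\bfu-\bfv\|_2^2 .
\]
Under a move, $\Omega$ changes by half the change in $\alpha^2+\beta^2+(\alpha-\beta)^2$.

For (a), replace $\alpha$ and $\beta$ by their residues modulo two in $\{0,1\}$. This is a move. The $i$-th and $j$-th entries of $\bfu-\bfv$ keep their sum, and they have opposite signs neither before nor after the move. So the distance is unchanged. If the conclusion of (a) failed, $\Omega$ would decrease.

For (b), subtract two from both $\alpha$ and $\beta$. This move preserves $\bfu-\bfv$, and it decreases $\Omega$ unless $\alpha=\beta=1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
Take the pair given by Lemma~\ref{lm:structure}. Split the positions into two blocks according to whether $u_i>v_i$ or $u_i\le v_i$. Both blocks are nonempty. By (a), within a block the entries of $\bfu$ differ by at most one, the same holds for $\bfv$, and $\alpha\beta\ge0$ for every two positions. Thus each block can be ordered so that both vectors are nonincreasing on it. The pair then has the form \eqref{eq:blocks}, which proves Part 2.

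Now let $r\ge2d$, and let $a_i,b_i$ be as in Theorem~\ref{thm:count}. If some $a_j$ is zero, then (a) gives $a_i\le1$ for all $i$. If none is zero, the same conclusion follows from $\sum_ia_i=2d\le r$. So $\bfu-\bfv$ has $d$ entries equal to $1$, has $d$ entries equal to $-1$, and is zero elsewhere. We compare $b_i$ and $b_j$ in three cases.
\begin{itemize}
\item If $u_i-v_i=u_j-v_j$, then $|b_i-b_j|\le1$ by (a).
\item If $a_i=1$ and $a_j=0$, then $\{\alpha,\beta\}=\{b_i-b_j,\,b_i-b_j+1\}$. Hence $b_j\in\{b_i,b_i+1\}$ by (a).
\item If $u_i-v_i$ and $u_j-v_j$ have opposite signs, then $\{\alpha,\beta\}=\{b_i-b_j-1,\,b_i-b_j+1\}$. Hence $b_i-b_j\le1$ by (b), and likewise $b_j-b_i\le1$.
\end{itemize}
Since $\sum_ib_i=n-d$, exactly $h$ of the $b_i$ equal $b+1$ and the rest equal $b$. By the second case, if a position with $a_i=1$ has the value $b+1$, then so does every position with $a_j=0$. Therefore exactly $h_0$ positions with $a_j=0$ have the value $b+1$.

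By Theorem~\ref{thm:count}, $I(\bfu,\bfv)$ is thus the right side of \eqref{eq:main} with $\langle F_{\lambda'},F_{\mu'}\rangle$ in place of $\langle F_\lambda,F_\mu\rangle$, where $0\le\lambda',\mu'\le d$ and $\lambda'+\mu'=h-h_0$. If $\lambda'$ and $\mu'$ differ by at least two, then Lemma~\ref{lm:exchange} and the symmetry of the form show that moving each of them one step toward the other does not decrease this expression. Repeating this step proves Part 1.
\end{IEEEproof}

\subsection{Arbitrary number of runs}\label{ssc:n}
For codes of length $n$ with no restriction on the runs, the exact number of required outputs is $1+\max_rN_{t,s}(n,r,d)$. Theorem~\ref{thm:fixed} gives its growth as follows.

\begin{corollary}\label{cor:n}
Fix $t,s$ and $1\le d<t+s$. As $n\to\infty$, we have $\max_rN_{t,s}(n,r,d)=\gamma\,n^{t+s-d}+O(n^{t+s-d-1})$, where
\[
\gamma=\max_{1/2\le\theta\le1}\ \sum_{j=\max(0,d-s)}^{\min(d,t)}\binom dj^2\frac{\theta^{t-j}(1-\theta)^{s-d+j}}{(t-j)!\,(s-d+j)!}.
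\]
\end{corollary}
\begin{IEEEproof}
The values $r<2d$ contribute at most $A_{t,s}(2d)=O(1)$. For $r\ge2d$, let $R=(Y_{b+1}+\xi)^{h_0}(Y_b+\xi)^{r-2d-h_0}$. Its $r-2d$ factors have coefficients in $\{0,1\}$, and each contains the terms $1$ and $x$. The number of factors containing the term $y$ is $\rho=\min(r,n-r)+O(1)$. For fixed $a,c$, it follows that
\[
[x^ay^c]R=\frac{r^a\rho^c}{a!\,c!}+O(n^{a+c-1})
\]
uniformly in $r$. The series $XY\langle F_\lambda,F_\mu\rangle$ has bounded coefficients up to total degree $t+s$, and its part of lowest total degree is $\sum_j\binom dj^2x^jy^{d-j}$. Substitute these facts into \eqref{eq:main} and put $\theta=r/n$. The leading term is nondecreasing in $\theta$ for $\theta\le1/2$, and is the stated polynomial for $\theta\ge1/2$. Every $\theta\in[1/2,1]$ is within $O(1/n)$ of an admissible value of $r/n$, which completes the proof.
\end{IEEEproof}

For $t=s=2$ and $d=1$, the sum is $\theta(1-\theta)/2$, so $\gamma=1/8$.

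\subsection{Unrestricted length}\label{ssc:free}
We next return to the setting of \cite{PCCV25}, in which only the number of runs is prescribed. Let $H_p$ be the product of $g_{a,\infty}$ over the $p$ entries $a$ of $\bal_p(d)$.

\begin{theorem}\label{thm:free}
For all $t,s\ge0$ and $r,d\ge1$,
\begin{equation}\label{eq:free}
N_{t,s}(r,d)=\max_{1\le p\le r}\ \co\frac{\langle H_p,H_{r+1-p}\rangle}{1-xy}.
\end{equation}
If $r\ge2d-1$, the maximum is attained at $p=d$. If $r\ge2d$, then
\begin{equation}\label{eq:binom}
\begin{split}
N_{t,s}(r,d)=\sum_{j,k=0}^d\ \sum_{i=0}^{r-2d}&(-1)^i\binom dj\binom dk\binom{r-2d}i\\
&\times\binom{r+t-2d+\min(j,k)-i}{r-2d+j+k}\binom{r+s-d-\max(j,k)-i}{r-j-k}.
\end{split}
\end{equation}
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lm:lift}, we must maximize $C(\{\zero,\bfz\})$ over $\bfz\in\cH$ with $|\bfz|_+\ge d$. By \eqref{eq:countH}, the $p$-th term in \eqref{eq:free} is the value at $\bfz_p=\bal_p(d)\circ(-\bal_{m-p}(d))$. This gives the lower bound.

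By Lemma~\ref{lm:line}, transferring a unit from $z_i$ to $z_j$ does not decrease $C(\{\zero,\bfz\})$ when $z_i\ge z_j+2$. Starting from any admissible $\bfz$, transfer units from positive to negative entries until $|\bfz|_+=d$. Then make such transfers between entries with $z_iz_j\ge0$ for as long as possible. These preserve $|\bfz|_+$ and decrease $\|\bfz\|_2$. The process ends at a permutation of $\bfz_p$, where $p$ is the final number of positive entries. This proves \eqref{eq:free}.

Suppose that $m\ge2d$. If the final vector has a zero entry, then all its entries lie in $\{-1,0,1\}$, because no transfer is possible. If it has none, the same holds because $\|\bfz\|_1=2d\le m$. Hence $p=d$. We then have $H_d=(Y+X\zeta)^d$ and $H_{m-d}=G^{m-2d}H_d$, so the series in \eqref{eq:free} is
\[
(1-xy)^{r-2d}\sum_{j,k=0}^d\binom dj\binom dkX^{r-2d+j+k+1}\,Y^{r-j-k+1}\,x^{\max(j,k)}y^{d-\min(j,k)} .
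\]
For $r\ge2d$, its coefficient of $x^ty^s$ is \eqref{eq:binom}.
\end{IEEEproof}

For $d=1$ we have $\langle H_1,H_1\rangle=G(G-1)$, so the series is $XY(G^r-G^{r-1})$ and we recover \eqref{eq:old}. For $s=0$, formula \eqref{eq:binom} reduces to $\binom{r+t-d}r$, in agreement with \cite{YS20}.

When there are few runs, no single pair need be extremal for all radii. Take $r=5$ and $d=4$. The terms $p=1,2,3$ of \eqref{eq:free} are $6,18,16$ for $(t,s)=(2,2)$, but $4,8,9$ for $(t,s)=(1,3)$.

\section{Minimum number of distinct outputs for lists}
In this section the transmitted word is any word with $r$ runs. By Lemma~\ref{lm:lift} and the identity $\cK_{s,t}=-\cK_{t,s}$, we have $N^{(L)}_{t,s}(r)=N^{(L)}_{s,t}(r)$. The assumption $t\ge s$ below therefore loses no generality.

\begin{theorem}\label{thm:list}
Let $t\ge s\ge0$ and $1\le L\le r$. Then $N^{(L)}_{t,s}(r)=A_{t,s}(r)-T_L$, where
\begin{align*}
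T_L&=\sum_{k=0}^{L-1}\co XY\eta^kG^{r-1-k}\\
&=\sum_{k=0}^{L-1}\ \sum_{i=0}^{r-1-k}(-1)^i\binom{r-1-k}i\binom{r-1+t-k-i}{r-1-k}\binom{r-1+s-k-i}{r-1}.
\end{align*}
\end{theorem}

The two expressions for $T_L$ agree because $\eta=yY$ and $G=(1-xy)XY$. We prove the theorem in $\cH$, using the sets
\[
S=\{\bfe_1-\bfe_j:j\in[m]\},\qquad S'=\{\bfe_i-\bfe_m:i\in[m]\},
\]
and, for $m\ge3$, the set
\[
V=\{\zero,\ \bfe_1-\bfe_m,\ \bfe_1-\bfe_{m-1},\ \bfe_2-\bfe_m\}.
\]
Subsets of $S$ give the lower bound. For the upper bound we show that some extremal set lies in $S$, lies in $S'$, or contains $V$, and then compare the three cases.

\subsection{Lower bound}
Suppose that $\zero\in U\subset\cH$. Call a vector $\bfw$ \emph{lost} if it is counted by $C(\{\zero\})$ but not by $C(U)$. The number of lost vectors is $\ell(U)=A_{t,s}(r)-C(U)$. When $\sum_iw_i=t-s$ and $\bfu\in\cH$, the condition $\bfw-\bfu\in\cK_{t,s}$ is equivalent to $|\bfw-\bfu|_+\le t$. Hence a center $\bfe_i-\bfe_j$ with $i\neq j$ causes the loss of exactly the vectors with
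\begin{equation}\label{eq:lost}
|\bfw|_+=t,\qquad|\bfw|_-=s,\qquad w_i\le0,\qquad w_j\ge0 .
\end{equation}
With the weight $x^{|\bfw|_+}y^{|\bfw|_-}$, an unrestricted entry contributes $G$. Nonnegative, nonpositive, positive, and negative entries contribute $X$, $Y$, $\xi$, and $\eta$, respectively.

Let $U$ consist of $\zero$ and $\bfe_1-\bfe_j$ for $L$ indices $j\ne1$. A lost vector has $w_1\le0$ and a nonnegative entry at one of these indices. Classify it by the number $k$ of these indices that come before the first nonnegative one. The class with a given $k$ has size $\co XY\eta^kG^{m-2-k}$. Therefore
\begin{equation}\label{eq:lossS}
\ell(U)=T_L\qquad\text{whenever }\zero\in U\subseteq S\text{ and }|U|=L+1 .
\end{equation}
Such a set exists because $L\le r$, and the lower bound follows.

\subsection{Upper bound}
For $i<j$, order the points of each $(i,j)$-line according to the position of $\delta(\bfu)=u_i-u_j$ in the sequence $0,1,-1,2,-2,\ldots$. We say that $\bfu'$ \emph{precedes} $\bfu$ if it comes earlier on some such line. For example, if $i<j$ and $u_i<u_j$, then swapping these two entries gives a vector that precedes $\bfu$. A set is \emph{compressed} if it contains every vector that precedes one of its members. If $\bfu'$ precedes $\bfu$, then $\pi(\bfu')<\pi(\bfu)$ in the lexicographic order, where
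\[
\pi(\bfu)=\Big(\|\bfu\|_2^2,\ \sum_kku_k\Big).
\]

\begin{lemma}\label{lm:compress}
Among the subsets of $\cH$ of size $L+1$, some compressed set maximizes $C$.
\end{lemma}
\begin{IEEEproof}
Choose a maximizing set $U$ for which $\sum_{\bfu\in U}\pi(\bfu)$ is least. Fix $i<j$, and let $U_1,U_2,\ldots$ be the nonempty intersections of $U$ with the $(i,j)$-lines. Put $n_k=|U_k|$, and let $U_k'$ consist of the first $n_k$ points of the line containing $U_k$.

The values of $\delta$ on $U_k$ span an interval of length at least $2(n_k-1)$. Averaging $\max\delta(U_k)-\min\delta(U_l)$ and $\max\delta(U_l)-\min\delta(U_k)$ gives
\[
\Delta(U_k,U_l)\ge n_k+n_l-2 .
\]
On the other hand, $\delta(U_k')\subseteq[1-n_k,n_k]$, so $\Delta(U_k',U_l')\le n_k+n_l-1$. The two values of $\Delta$ have the same parity, and hence $\Delta(U_k',U_l')\le\Delta(U_k,U_l)$. By Lemma~\ref{lm:line}, the union of the $U_k'$ is also a maximizing set. The choice of $U$ forces $U_k'=U_k$ for all $k$.
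\end{IEEEproof}

\begin{lemma}\label{lm:classify}
A nonempty finite compressed set $U\subset\cH$ contains $\zero$. If $m\ge3$, then $U\subseteq S$, or $U\subseteq S'$, or $U\supseteq V$.
\end{lemma}
\begin{IEEEproof}
The entries of a member of $U$ with least $\pi$ differ by at most one and sum to zero, so this member is $\zero$.

Let $m\ge3$ and $U\not\subseteq S$. We claim that $\bfe_2-\bfe_m\in U$. Choose $\bfu\in U\setminus S$ with least $\pi$. Every vector that precedes $\bfu$ then lies in $S$.

Suppose first that $|\bfu|_+\ge2$. No permutation of $\bfu$ lies in $S$, so $\bfu$ is nonincreasing. Thus $u_1\ge1$ and $u_m\le-1$, and the nonzero vector $\bfu-\bfe_1+\bfe_m$ precedes $\bfu$. It follows that $\bfu=2\bfe_1-\bfe_j-\bfe_m$ for some $j\ne1$. On its $(1,m)$-line, this vector is preceded by $\bfe_m-\bfe_j$ if $j<m$, and by $\bfe_m-\bfe_1$ if $j=m$. Neither lies in $S$, a contradiction.

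Hence $\bfu=\bfe_i-\bfe_j$ with $i\notin\{1,j\}$. In each of the following cases, a swap gives a vector outside $S$ that precedes $\bfu$.
\begin{itemize}
\item If $i=m$ and $j=1$, take $\bfe_2-\bfe_1$.
\item If $i=m$ and $j>1$, take $\bfe_j-\bfe_m$.
\item If $i,j<m$, take $\bfe_i-\bfe_m$.
\item If $j=m$ and $i>2$, take $\bfe_2-\bfe_m$.
\end{itemize}
Only $\bfu=\bfe_2-\bfe_m$ remains, which proves the claim.

The map $\bfu\mapsto(-u_m,\ldots,-u_1)$ preserves precedence and interchanges $S$ and $S'$. So $U\not\subseteq S'$ implies $\bfe_1-\bfe_{m-1}\in U$. Finally, $\bfe_1-\bfe_m$ precedes $\bfe_2-\bfe_m$. Thus $U\supseteq V$ if $U$ lies in neither $S$ nor $S'$.
\end{IEEEproof}

\begin{lemma}\label{lm:compare}
Let $t\ge s$, $r\ge2$, and $1\le L\le r$.
\begin{enumerate}
\item If $\zero\in U\subseteq S'$ and $|U|=L+1$, then $\ell(U)\ge T_L$.
\item We have $\ell(V)\ge T_L$.
\end{enumerate}
\end{lemma}
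\begin{IEEEproof}
For the first claim, counting as in \eqref{eq:lossS} gives $\ell(U)=\sum_{k=0}^{L-1}\co XY\xi^kG^{r-1-k}$. It suffices to show that $\co XY(\xi^k-\eta^k)G^h\ge0$ for all $k,h\ge0$. Write
\[
(\xi^k-\eta^k)(1+\xi+\eta)^h=\sum_{a,b}c_{a,b}\,\xi^a\eta^b .
\]
Then $c_{a,b}=-c_{b,a}$. Increasing $h$ by one replaces $c_{a,b}$ by $c_{a,b}+c_{a-1,b}+c_{a,b-1}$, so induction on $h$ shows that $c_{a,b}\ge0$ for $a\ge b$. Since $[x^t]X\xi^a=\binom ta$, the coefficient in question is
\[
\sum_{a>b}c_{a,b}\left(\binom ta\binom sb-\binom tb\binom sa\right).
\]
Each bracket is nonnegative. This is clear for $a>s$, and otherwise it holds because $\binom ta/\binom sa$ is nondecreasing in $a$ on $0\le a\le s$.

For the second claim, \eqref{eq:lost} splits the vectors lost for $V$ into three disjoint classes:
\[
w_1\le0,\ w_m\ge0;\qquad\quad w_1\le0,\ w_m<0,\ w_{m-1}\ge0;\qquad\quad w_1>0,\ w_m\ge0,\ w_2\le0 .
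\]
The indices within each class are distinct, also when $m=3$. Hence
\[
\ell(V)=\co XYG^{r-2}(G+\eta+\xi).
\]
Since $X=G-\eta$, the sum defining $T_L$ telescopes to $\co Y(G^r-\eta^LG^{r-L})$, which is at most $\co YG^r$. Using the identity $X(G+\eta+\xi)-G^2=X\xi-\eta^2$, we obtain
\[
\ell(V)-T_L\ge\co YG^{r-2}(X\xi-\eta^2).
\]
Now $x\partial_xG=X\xi$ and $y\partial_yG=y\partial_y\eta=Y\eta$. Therefore
\[
x\partial_x(YG^{r-1})=(r-1)YG^{r-2}X\xi,\qquad
y\partial_y(\eta G^{r-1})=Y\eta G^{r-1}+(r-1)YG^{r-2}\eta^2 .
\]
Taking coefficients of $x^ty^s$ and using $s\le t$ and $Y=1+\eta$ gives
\[
(r-1)\co YG^{r-2}\eta^2\le s\,\co\eta G^{r-1}\le t\,\co YG^{r-1}=(r-1)\co YG^{r-2}X\xi .
\]
Thus $\ell(V)\ge T_L$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:list}]
By Lemmas~\ref{lm:lift} and \ref{lm:compress}, it suffices to show that $\ell(U)\ge T_L$ for every compressed set $U$ of size $L+1$. If $r=1$, then $L=1$ and $U=S$, so \eqref{eq:lossS} applies. If $r\ge2$, then one of the three cases of Lemma~\ref{lm:classify} holds. The first is covered by \eqref{eq:lossS} and the other two by Lemma~\ref{lm:compare}, since $U\supseteq V$ implies $\ell(U)\ge\ell(V)$.
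\end{IEEEproof}

\subsection{Longer lists}
For $L>r$ we do not have an exact formula in general. We can, however, locate exactly the list sizes at which the order of magnitude drops. Put
\[
B_k(r)=\max\{A_{i,j}(r):\ 0\le i\le t,\ 0\le j\le s,\ i+j\le k\}.
\]
Then $B_0(r)=1$ and $B_{t+s}(r)=A_{t,s}(r)$. An output lies in at most $A_{t,s}(r)$ balls, so $N^{(L)}_{t,s}(r)=0$ for $L\ge B_{t+s}(r)$. The next theorem covers all other $L$. For insertions alone, asymptotic results of this kind were obtained in \cite{YS21}. The choice of the vector $\bfc$ in the proof is the usual passage to a spread subfamily in sunflower arguments \cite{ALWZ21}.

\begin{theorem}\label{thm:order}
If $1\le k\le t+s$ and $B_{k-1}(r)\le L<B_k(r)$, then $N^{(L)}_{t,s}(r)=\Theta(r^{t+s-k})$, with constants depending only on $t$ and $s$.
\end{theorem}
\begin{IEEEproof}
We work in $\ZZ^r$, as Lemma~\ref{lm:lift} allows, and put $h=t+s$. Let $(i,j)$ attain $B_k(r)$, and choose $L+1$ centers in $-\cK_{i,j}$. All their balls contain $\cK_{t-i,s-j}$, which has at least $\max\{1,\binom r{h-k}\}$ elements. This proves the lower bound.

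For the upper bound, let $U$ be a set of $L+1$ centers with $M>0$ common outputs, translated so that $\zero\in U$. Choose a set $W$ of at least $M/(h+1)^2$ common outputs on which $|\bfw|_+$ and $|\bfw|_-$ are constant. For $\bfc\in\ZZ^r$, let $W_{\bfc}$ consist of those $\bfw\in W$ for which every $c_i$ lies in the closed interval between $0$ and $w_i$. Choose $\bfc$ with the largest $\|\bfc\|_1$ subject to
\[
|W_{\bfc}|\ge(4h)^{-\|\bfc\|_1}|W| .
\]
The vector $\zero$ qualifies, and every qualifying vector has $\|\bfc\|_1\le h$. The numbers $a=|\bfw-\bfc|_+$ and $b=|\bfw-\bfc|_-$ are the same for all $\bfw\in W_{\bfc}$.

If $\bfw\in W_{\bfc}$ and $w_i\ne c_i$, then $\bfw\in W_{\bfc'}$ for some $\bfc'\in\{\bfc+\bfe_i,\bfc-\bfe_i\}$ with $\|\bfc'\|_1=\|\bfc\|_1+1$. By the choice of $\bfc$, for each $i$ fewer than $|W_{\bfc}|/(2h)$ members of $W_{\bfc}$ have $w_i\ne c_i$.

Let $\bfu\in U$. The vector $\bfc-\bfu=(\bfc-\bfw)+(\bfw-\bfu)$ has at most $2h$ nonzero entries. So for some $\bfw\in W_{\bfc}$, the vectors $\bfw-\bfc$ and $\bfc-\bfu$ have disjoint supports. Their sum lies in $\cK_{t,s}$, and hence $\bfc-\bfu\in\cK_{t-a,s-b}$. As this holds for every $\bfu\in U$,
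\[
B_{k-1}(r)<L+1\le A_{t-a,s-b}(r).
\]
This forces $a+b\le h-k$. Consequently $|W_{\bfc}|\le(2r)^{h-k}$, and $M\le(h+1)^2(4h)^h(2r)^{h-k}$.
\end{IEEEproof}

\section{Conclusion}
We determined the largest intersection of two sticky-insdel balls for every length, number of runs, minimum distance, and pair of radii. For uncoded words of unrestricted length, we also found the exact number of outputs needed for lists of size $L\le r$, and its order of magnitude for longer lists when the radii are fixed. An exact formula for $L>r$, and list reconstruction under a length or distance constraint, are not settled here.

\end{document}
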